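# ON THE MINIMAX COST OF A BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a boundary effect survives the best possible correction? We study Gaussian white noise on a half-line, for any nontrivial class of functions on the line defined by uniform bounds on finitely or infinitely many derivatives. Up to absolute constant factors, the minimax squared error at the endpoint equals the interior minimax error averaged over all smaller sample sizes. The factor tends to one, uniformly in the class and the sample size, as the ratio of boundary to interior risk grows. Nonlinear estimators are allowed. The interior rate is attainable at the boundary if and only if finitely many derivatives are constrained. Otherwise we find the exact asymptotic risk for every derivative.

For Gaussian regression on a convex body with a continuous positive design density, over Gevrey and similar nonquasianalytic classes, one penalized fit that depends only on the class attains the exact asymptotic minimax risk at all points, corners included. Finally, as the degree grows, the efficiency of triangular local polynomial fitting for an endpoint value tends to $4/\pi^2$ among kernel estimators on Taylor classes. A different universal weight has limiting efficiency one there.

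*Key words and phrases.* Boundary effect, Gevrey class, local polynomial, minimax risk, Wiener–Hopf factorization.

## 1. Introduction.

A curve is harder to estimate at the end of the design than in its middle. Part of the extra error is the fault of the smoother, and the rest reflects the absence of data on one side. Gasser and Müller (1979) attack the first part with special kernels. Fan and Gijbels (1992) show that local linear fitting needs no such device. Cheng, Fan and Marron (1997), called CFM below, ask whether any other correction could do appreciably better. They single out the triangular weight for all degrees and derivatives, bound the linear minimax risk at an endpoint, and tabulate efficiencies for degrees up to two.

Two questions stand behind that work:

1. How large is the part of the boundary effect that no estimator can remove?
2. Can a single automatic procedure remove all the rest?

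Our answer to the first question is a law whose form does not depend on the smoothness class. Let $R^+(n)$ and $R^\circ(n)$ be the minimax risks for a function value at an endpoint and in the interior, in white noise of level $n^{-1/2}$. For every nontrivial class defined by uniform bounds on derivatives over the line,

$$R^+(n)\approx\frac1n\int_0^nR^\circ(t)\,dt. \tag{1}$$

The two sides always agree up to an absolute factor, and this factor tends to one whenever $R^+/R^\circ\to\infty$. With $m$ bounded derivatives and $m$ large, a boundary multiplies the risk by about $2m$. With infinitely many bounded derivatives it changes the rate.

We answer the second question affirmatively for Gevrey and similar nonquasianalytic classes, in Gaussian regression on a convex body with a continuous positive design density. One penalized least squares fit is asymptotically minimax, constant included, at all points and for each derivative. The law (1) holds in this setting too, at every boundary point touched by an inscribed ball.

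Earlier exact results for finite smoothness concern linear estimators. Sacks and Ylvisaker (1981) describe optimal kernels for Taylor classes. Donoho (1994) reduces linear minimax estimation to a modulus of continuity. Gao (2018) solves that problem at an endpoint for a bounded second derivative, and Armstrong and Kolesár (2020) compute efficiencies at low orders. Kalyabin (2004) and Lunev and Oridoroga (2009) solve the corresponding extremal problems for quadratic Sobolev norms on the half-line.

For infinitely smooth functions, Golubev and Levit (1996) and Lepski and Levit (1998) obtain exact interior risks. Ibragimov (2001) and Artiles and Levit (2003) treat analytic functions on an interval, where the endpoints are known to cost an extra logarithm. Bertin and Klutchnikoff (2026) give rates for density estimation on singular domains at finite smoothness.

The form of (1) is suggested by filtering theory. Yovits and Jackson (1955) compute the causal filtering error of a stationary Gaussian signal. Guo, Shamai and Verdú (2005) prove that, for any fixed input distribution of finite power, the time-averaged filtering error is the smoothing error averaged over lower signal-to-noise ratios. That identity does not give (1), because least favorable priors for one function value need not be stationary and they change with $n$. We borrow the Wiener–Hopf factorization from this theory and use it to build both a nearly least favorable function and a nearly optimal kernel under sup-norm constraints.

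Section 2 states the law, and Section 3 treats the automatic estimator. Section 4 returns to the efficiency table of CFM. Limitations are discussed in Section 5. Section 6 and the Appendix supply the proofs.

## 2. Minimax risks at boundary points.

### 2.1. *White noise setting.*

Let $M=(M_k)_{k\ge0}$ with $0<M_k\le\infty$. Let $\mathcal F(M)$ consist of the bounded continuous functions $f:\mathbb R\to\mathbb R$ such that

$$\|f^{(k)}\|_\infty\le M_k\quad\text{whenever }M_k<\infty,$$

with derivatives in the weak sense. If only $M_m$ is finite, this is the Hölder class of order $m$. The next condition excludes classes with no smoothness and classes consisting of constants.

**CONDITION 1.** $M_k<\infty$ for some $k\ge1$, and $\liminf_k M_k^{1/k}>0$.

For real $n>0$ we observe $dY(t)=f(t)\,dt+n^{-1/2}dZ(t)$, where $Z$ is Brownian motion. Put

$$R_\nu^+(n)=\inf_T\sup_{f\in\mathcal F(M)}E\big(T-f^{(\nu)}(0)\big)^2,$$

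where $T$ ranges over all estimators based on $t\ge0$. Write $R^+=R_0^+$, and let $R^\circ(n)$ be the minimax risk for $f(0)$ when the whole line is observed. Define

$$\lambda(n)=\inf_k\,(nM_k^2)^{1/(2k+1)},\qquad a(n)=\frac1\pi\int_0^n\lambda(t)\frac{dt}t,\qquad P(n)=\frac{\pi a(n)}{\lambda(n)}. \tag{2}$$

One may read $\lambda(n)$ as the highest detectable frequency. We shall see that $1\le P(n)<\infty$. Set

$$c_\nu=\frac1{(2\nu+1)\,\nu!^2},\qquad \delta(P)=\frac{1+\log P}{P}.$$

**THEOREM 1.** *There are constants $C_\nu$ and $P_\nu$ depending only on $\nu$, with $P_0=1$, such that for every $M$ satisfying Condition 1 and every $n>0$,*

$$\left|\log\frac{nR^\circ(n)}{\lambda(n)/\pi}\right|\le C_0\,\delta(P(n)), \tag{3}$$

$$\left|\log\frac{nR_\nu^+(n)}{c_\nu\,a(n)^{2\nu+1}}\right|\le C_\nu\,\delta(P(n))\qquad\text{if }P(n)\ge P_\nu. \tag{4}$$

*The upper bounds on the risks are attained by linear estimators.*

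Thus, when $P(n)$ is large, the single number $a(n)$ determines the endpoint risk for each fixed derivative.

### 2.2. *The averaging law.*

By Theorem 1, $R^+/R^\circ=P\exp\{O(\delta(P))\}$, so $P(n)$ measures the unavoidable boundary effect. Eliminating $\lambda$ gives our main result.

**THEOREM 2.** *There is an absolute constant $C$ such that, for every $M$ satisfying Condition 1 and every $n>0$,*

$$\left|\log\frac{R^+(n)}{n^{-1}\int_0^nR^\circ(t)\,dt}\right|\le C\,\frac{(1+\log\Pi)^2}{\Pi},\qquad\text{where }\Pi=\frac{R^+(n)}{R^\circ(n)}\ge1.$$

**COROLLARY 3.** *Fix $M$ satisfying Condition 1 and let $n\to\infty$.*

(i) *If there is a largest $m$ with $M_m<\infty$, then $P(n)\to2m+1$ and $R^+(n)=O(R^\circ(n))$.*

(ii) *Otherwise $R^+(n)/R^\circ(n)\to\infty$, and*

$$R^+(n)\sim\frac1n\int_0^nR^\circ(t)\,dt,\qquad R_\nu^+(n)\sim\frac{c_\nu\,a(n)^{2\nu+1}}n\quad\text{for every }\nu.$$

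Table 1 lists examples, computed from (2) and Stirling's formula. For the analytic class $M_k=BL^kk!$, the interior risk $L\log n/(2\pi n)$ becomes $L(\log n)^2/(4\pi n)$ at the endpoint.

**TABLE 1.** *In each row $nR^\circ\sim\lambda/\pi$ and $nR^+\sim P\lambda/\pi$.*

| Class | Limit | $\lambda(n)\sim$ | $P(n)\sim$ |
|---|---|---|---|
| Only $M_m$ finite | $m\to\infty$ | $(nM_m^2)^{1/(2m+1)}$ | $2m+1$ |
| $M_k=BL^kk!^\gamma$, $\gamma>0$ | $n\to\infty$ | $L\{\log n/(2\gamma)\}^\gamma$ | $\log n/(\gamma+1)$ |
| $M_k=BL^k$ | $n\to\infty$ | $L$ | $\log n$ |

## 3. Automatic correction with full efficiency.

### 3.1. *Regression setting.*

Let $Y_i=f(X_i)+\sigma\varepsilon_i$, $i=1,\dots,n$, with $\sigma>0$. The errors are i.i.d. standard normal and independent of the design. Let $\mathcal F_d(M)$ be the class of smooth functions on $\mathbb R^d$ with $\|D^kf(y)\|\le M_k$ for all $y$ and $k$. Here the norm is the operator norm of a $k$-linear form.

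**CONDITION 2.** (i) The $X_i$ are i.i.d. on a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. Their density $g$ is continuous and positive on $\Omega$.

(ii) All $M_k$ are finite, $M_k/k!$ is log-convex, $\sum_k M_{k-1}/M_k<\infty$ and $\log M_k=o(k^2)$.

Part (ii) holds for the Gevrey classes $M_k=BL^kk!^\gamma$ with $\gamma>1$. Write $\hat u(\xi)=\int u(y)e^{-i\xi\cdot y}dy$, and put

$$w(r)=\inf_kM_kr^{-k},\qquad \tau(\xi)=w(|\xi|)^2(1+|\xi|)^{d+1},\qquad \|u\|_H^2=(2\pi)^{-d}\int\frac{|\hat u|^2}{\tau}.$$

Let $H$ be the Hilbert space of real $u\in L^2(\mathbb R^d)$ for which this norm is finite. Our estimator is

$$\tilde f_n=\arg\min_{u\in H}\Big\{\sum_{i=1}^n(Y_i-u(X_i))^2+\|u\|_H^2\Big\}. \tag{5}$$

The penalty depends on $M$ but not on $n$, $\sigma$, $\Omega$, $g$, the target point or the derivative wanted. For a multi-index $\alpha$, put

$$Q_n(u)=\sum_{i=1}^nu(X_i)^2+\|u\|_H^2,\qquad V_n(x,\alpha)=\sup_{u\ne0}\frac{\{\partial^\alpha u(x)\}^2}{Q_n(u)}.$$

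Under the stationary Gaussian prior with spectral density $\sigma^2\tau$, the posterior mean is $\tilde f_n$ and the posterior variance of $\partial^\alpha f(x)$ is $\sigma^2V_n(x,\alpha)$. Let $R_n(x,\alpha)$ be the minimax risk for $\partial^\alpha f(x)$ over $\mathcal F_d(M)$, among all estimators and conditionally on the design.

**THEOREM 4.** *Assume Condition 2 and fix $\alpha$. Uniformly in $x\in\Omega$,*

$$\sup_{f\in\mathcal F_d(M)}E\big[\{\partial^\alpha\tilde f_n(x)-\partial^\alpha f(x)\}^2\,\big|\,X_1,\dots,X_n\big]=R_n(x,\alpha)(1+o_P(1)),$$

*and $R_n(x,\alpha)=\sigma^2V_n(x,\alpha)(1+o_P(1))$. For each $z>0$, the conditional coverage of*

$$\partial^\alpha\tilde f_n(x)\pm z\sigma V_n(x,\alpha)^{1/2}$$

*converges in probability to $\Pr(|\varepsilon_1|\le z)$, uniformly in $x\in\Omega$ and $f\in\mathcal F_d(M)$.*

The uniformity covers edges, corners and points that approach the boundary at any speed.

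**REMARK 1.** Li (1982) shows that regularization is minimax among linear estimators on a Hilbert ball. Knapik, van der Vaart and van Zanten (2011) obtain exact coverage for sufficiently regular functionals in a sequence model. In Theorem 4 the class is not a Hilbert ball, the competitors may be nonlinear, and no eigenfunctions for $\Omega$ are needed.

### 3.2. *Explicit risks.*

Let $\omega_d$ be the volume of the unit ball. With $\lambda$ as in (2), put

$$r(n)=\frac{\omega_d\,\lambda(n)^d}{(2\pi)^d\,n},\qquad \bar r(n)=\frac1n\int_0^nr(t)\,dt.$$

**THEOREM 5.** *Assume Condition 2. At a fixed interior point $x$ of $\Omega$,*

$$R_n(x,0)=\frac{\sigma^2}{g(x)}\,r(n)(1+o_P(1)).$$

*At a fixed boundary point that belongs to some closed ball of positive radius contained in $\Omega$, the same formula holds with $\bar r(n)$ in place of $r(n)$.*

For a Gevrey class of index $\gamma>1$, such a boundary point therefore multiplies the risk by asymptotically $\log n/(\gamma d+1)$.

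## 4. Weight functions and minimax efficiency.

Consider local polynomials of degree $p=m-1\ge\nu$. Call $K\in L^2(0,\infty)$ admissible if $\int|K|t^m<\infty$ and $\int Kq=q^{(\nu)}(0)$ for all polynomials $q$ of degree less than $m$. The Taylor class of CFM bounds the remainder of the expansion at zero by a multiple of $t^m$. Over that class, the maximum risk of a kernel estimator at its best bandwidth is proportional to

$$\Gamma(K)=\Big(\int_0^\infty|K|t^m\,dt\Big)^{2s}\Big(\int_0^\infty K^2\Big)^{1-s},\qquad s=\frac{2\nu+1}{2m+1}.$$

For a weight function $W$, let $K_W$ be the admissible kernel of the form $qW$ with $\deg q<m$. Put $\operatorname{eff}(W)=\inf_K\Gamma(K)/\Gamma(K_W)$. For $W(t)=(1-t)_+$ and $\nu=0$, CFM report the values $1$, $0.9464$ and $0.8583$ at $p=0,1,2$.

**THEOREM 6.** *Fix $\nu$ and let $p\to\infty$. The following limits hold, each with error $O(\log p/p)$.*

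(i) *On the Taylor class,*

$$\operatorname{eff}\big((1-t)_+\big)\to\Big(\frac4{\pi^2}\Big)^{2\nu+1},\qquad \operatorname{eff}\Big(\frac1{1+t^{2p+4}}\Big)\to1.$$

(ii) *On the Hölder class of order $p+1$, in the model of Section 2, the ratio of $R_\nu^+(n)$ to the maximum risk of the triangular fit at its best bandwidth tends to $\{8/(\pi e)\}^{2\nu+1}$.*

The first column of the CFM table thus converges to $0.405$ and the second to $0.067$. On their class, local polynomial fitting regains full efficiency in the limit with another weight, which is again the same for all $\nu$. This does not conflict with their optimality theorem, whose criterion uses the signed moment $\int Kt^m$. Imai and Okamoto (2023) also find an advantage in weights of unbounded support, for a different estimator.

On Hölder classes the triangular weight fares much better. Its limiting efficiency for the function value is $0.937$, even against nonlinear estimators.

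## 5. Concluding remarks.

For the classes of Section 2, the interior risk curve determines the order of the boundary risk. It also determines the constant whenever the boundary effect is severe. For a fixed finite number of derivatives, (1) holds up to a factor that approaches one as that number grows, and the exact nonlinear constant is not determined here.

Our classes constrain the curve on both sides of the boundary. This is natural when the design stops but the curve does not, as with the potential outcomes in a regression discontinuity study. Classes defined only on the support may have other constants. The estimator (5) adapts to the domain and the design but requires knowledge of $M$. At a corner, Theorem 4 identifies the minimax risk as a computable quantity, but we have no closed form for it.

## 6. Proofs.

We use two classical inequalities. First, suppose that $\mathcal F$ is convex and symmetric, $u/N\in\mathcal F$, and the Gaussian submodel $\{\theta u:|\theta|\le1/N\}$ has Fisher information $I$. The van Trees inequality with a squared cosine prior [Gill and Levit (1995)] shows that the minimax risk for a linear functional $\ell$ is at least

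$$\frac{\ell(u)^2}{I+\pi^2N^2}. \tag{6}$$

Second, the Bohr–Favard inequality [see Hörmander (1954)] states that a bounded function $u$ whose spectrum avoids $(-\mu,\mu)$ satisfies $\|u\|_\infty\le(\pi/2)\mu^{-k}\|u^{(k)}\|_\infty$. Hence, if $\rho$ is a measure of finite total variation $\|\rho\|$ with $\hat\rho=0$ on $(-\mu,\mu)$, then

$$\sup_x\Big|\int f(x+t)\,d\rho(t)\Big|\le\frac\pi2\|\rho\|\,w(\mu),\qquad f\in\mathcal F(M), \tag{7}$$

where again $w(\mu)=\inf_kM_k\mu^{-k}$.

### 6.1. *One-sided kernels.*

In Sections 6.1 and 6.2, constants depend only on $\nu$. Let $\varphi\ge0$ be even, integrable and supported in $[-21,21]$, with $A=\pi^{-1}\int\varphi\ge1/4$. Off the segment $i[-21,21]$ define

$$\Psi(z)=\exp\Big\{-\frac1\pi\int\frac{\varphi(\eta)}{z-i\eta}\,d\eta\Big\}.$$

Then $\Psi(-z)=1/\Psi(z)$, $\Psi(\bar z)=\overline{\Psi(z)}$, and $|\Psi|\le1$ for $\operatorname{Re}z>0$. Subscripts $+$ and $-$ denote limits at $z=i\xi$ from the right and from the left. With $\mathcal H$ the Hilbert transform,

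$$\Psi_+=e^{-\varphi+i\mathcal H\varphi},\qquad\Psi_-=1/\overline{\Psi_+}.$$

Expand $\Psi(z)=\sum_{j\ge0}\psi_jz^{-j}$ at infinity, and put

$$q(z)=\sum_{j=0}^\nu\psi_j(-z)^{\nu-j},\qquad G(z)=(-z)^\nu-q(z)\Psi(z),\qquad V=-\sum_{j=0}^\nu(-1)^{\nu-j}\psi_j\psi_{2\nu+1-j}.$$

The expansion of $\log\Psi$ starts with $-A/z$ and has only odd powers, each with coefficient $O(A)$. Hence $\psi_j=(-A)^j/j!+O(A^{j-2})$ for $j\le2\nu+1$. Since $\sum_{j\le\nu}(-1)^{\nu-j}\binom{2\nu+1}j=\binom{2\nu}\nu$,

$$V=c_\nu A^{2\nu+1}+O(A^{2\nu-1}),\qquad\text{with }V=A\text{ if }\nu=0. \tag{8}$$

**LEMMA 1.** *There is a real $K\in L^2(0,\infty)$ with $\hat K=G_+$ and $\int K^2\le V$. If $\varphi$ is bounded, then $K$ is the restriction of a real smooth function $u$ on $\mathbb R$ with*

$$u^{(\nu)}(0)=V,\qquad|\hat u(\xi)|=2|q(i\xi)|\sinh\varphi(\xi).$$

**PROOF.** The polynomial $q$ is the polynomial part of $(-z)^\nu/\Psi(z)$ at infinity, so $G(z)=O(1/z)$. Also $G$ is bounded on the right half-plane. It therefore lies in the Hardy space $H^2$ there, and the Paley–Wiener theorem gives $K$.

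Suppose that $\varphi$ is bounded. Then $G$ is also in $H^2$ of the left half-plane, so $G_-$ is the transform of a function supported on $(-\infty,0)$. Define $u$ by

$$\hat u=G_+-G_-=q(i\xi)(\Psi_--\Psi_+).$$

This transform has compact support and the stated modulus, and $u=K$ on $(0,\infty)$. Integration around the segment gives $u^{(\nu)}(0)=(2\pi i)^{-1}\oint z^\nu G\,dz$. This is the coefficient of $1/z$ in $z^\nu G$, namely $V$. By Parseval's identity,

$$\int K^2=\frac1{2\pi}\int\hat u\,\overline{G_+}=V-\frac1{2\pi}\int|q(i\xi)|^2(1-e^{-2\varphi})\,d\xi\le V.$$

For unbounded $\varphi$, apply this to $\min(\varphi,T)$ and let $T\to\infty$. The $\psi_j$ converge, and $G$ converges locally uniformly on the right half-plane. Fatou's lemma on vertical lines preserves the norm bound. ∎

### 6.2. *The white noise results.*

**PROOF OF THEOREM 1.** *Step 1: normalization.* Put $S(\xi)=w(\xi)^2/\xi$ for $\xi>0$. Then $\xi\le\lambda(t)$ if and only if $tS(\xi)\ge1$, so

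$$\pi a(n)=\int_0^\infty\log_+\{nS(\xi)\}\,d\xi<\infty.$$

The substitution $f(t)=(\lambda/n)^{1/2}f_1(\lambda t)$, with $\lambda=\lambda(n)$, preserves $P$ and divides the risk for the $\nu$th derivative by $\lambda^{2\nu+1}/n$. We may thus assume $n=\lambda=1$. Then all $M_k\ge1$, so $S(\xi)\ge1/\xi$ on $(0,1]$. Also $S<1$ on $(1,\infty)$.

Let $h(y)=\log_+S(e^{-y})$. This function is nondecreasing and vanishes for $y<0$. On $[0,\infty)$ it equals $\inf_k\{2\log M_k+(2k+1)y\}$ and so is concave. Moreover $P=\int_0^\infty h(y)e^{-y}dy\ge1$. Jensen's inequality and monotonicity give $P\le h(1)\le eP$, and therefore

$$P\min(y,1)\le h(y)\le eP\max(y,1),\qquad y\ge0. \tag{9}$$

For each $b>1$ there is an index $k$ with

$$M_k^2<b^{2k+1},\qquad\text{and hence}\qquad(2k+1)(1+\log b)\ge h(1)\ge P. \tag{10}$$

For $\xi\ge b$ it follows that $S(\xi)\le(b/\xi)^{P/(1+\log b)}$. Letting $b\downarrow1$ gives $S(\xi)\le\xi^{-P}$ for $\xi>1$.

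*Step 2: the interior.* Let $\hat u$ be the indicator of $[-\mu,\mu]$, where $\mu=P^{-1/P}$. Then $u(0)=\int u^2=\mu/\pi$, and $u/N\in\mathcal F(M)$ with $N=\mu/\{\pi w(\mu)\}$. By (9), $S(\mu)\ge P$. Hence (6) gives $R^\circ\ge(\mu/\pi)/(1+\pi/P)$.

For the upper bound take $\mu=(eP)^{2/P}$. Let $\hat K$ be the trapezoid that equals one on $[-\mu,\mu]$ and vanishes for $|\xi|\ge\mu(1+1/P)$. It is a normalized convolution of two indicators, so $\|K\|_1\le(2P+1)^{1/2}$ by Cauchy–Schwarz. The estimator $\int K\,dY$ has variance at most $\mu(1+1/P)/\pi$. By (7), its squared bias is at most $CP\mu S(\mu)\le C\mu/P$. This proves (3).

*Step 3: the boundary lower bound.* Apply Lemma 1 to $\varphi(\xi)=\min\{\frac12\log_+S(|\xi|),T\}$ with $T$ large. Then $\hat u$ is supported in $[-1,1]$, where

$$|\hat u(\xi)|\le CA^\nu w(|\xi|)\,|\xi|^{-1/2}.$$

Since $|\xi|^kw(|\xi|)\le M_k$, we have $\|u^{(k)}\|_\infty\le CA^\nu M_k$ for every $k$, with $C$ independent of $k$. The information in the submodel is $\int K^2\le V$. Hence (6) gives

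$$R_\nu^+\ge V^2/(V+CA^{2\nu}).$$

As $T\to\infty$, $A\to P/\pi=a(1)$. With (8), this proves the lower bound in (4), for all $P$ if $\nu=0$ and for large $P$ otherwise.

*Step 4: the boundary upper bound.* Assume $\nu=0$ or $P\ge4\nu+6$. Choose $k$ as in (10) with $b=2$. Then $2k+1\ge P/2$, and $k>\nu$ if $\nu\ge1$. In either case each $f\in\mathcal F(M)$ has bounded continuous derivatives through order $\nu$. Apply Lemma 1 to

$$\varphi(\xi)=\frac P2\int_{2/P}^{3/P}h\Big(y+\log\frac1{|\xi|}\Big)dy+2\Big(2-\frac{|\xi|}8\Big)_+\log P.$$

Direct integration gives $P/\pi\le A\le(P/\pi)\{1+C\delta(P)\}$. The estimator $\int K\,dY$ has variance at most $V$. By (8), it suffices to show that its bias is $O(A^\nu)$.

By (9), $\varphi\in L^2$ and $\|\xi\varphi'\|_2\le CP^2$. The Hilbert transform is an $L^2$ isometry that commutes with dilations, so $\xi(\mathcal H\varphi)'=\mathcal H(\xi\varphi')$. Consequently

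$$\|\xi\Psi_+'/\Psi_+\|_2\le CP^2. \tag{11}$$

Put $\mu_j=e^{2-j/P}$ for $j\ge0$. Let $\{\chi_j\}_{j\ge0}$ be the even partition of unity on $\xi\ne0$ that is piecewise linear in $\log|\xi|$ with nodes $\mu_j$, where $\chi_j(\mu_j)=1$ and $\chi_0=1$ for $|\xi|\ge\mu_0$. Define $\rho_j$ by $\hat\rho_j=\chi_j\Psi_+$. We bound these pieces with the Carlson–Beurling inequality

$$\|v\|_1\le C\big(\|\hat v\|_2\,\|\hat v'\|_2\big)^{1/2}.$$

For $j\ge1$, the support of $\chi_j$ lies in $\mu_{j+1}\le|\xi|\le\mu_{j-1}<8$. There the definition of $\varphi$ gives

$$|\Psi_+|\le B_j:=P^{-2}\max\{1,S(\mu_{j+1})\}^{-1/2}.$$

Thus $\|\hat\rho_j\|_2\le CB_j\mu_j^{1/2}$ and, by (11), $\|\hat\rho_j'\|_2\le CB_jP^2/\mu_j$. It follows that $\|\rho_j\|\le CPB_j\mu_j^{-1/4}$. Both $B_j$ and $B_jw(\mu_{j+1})$ are at most $P^{-2}\mu_j^{1/2}$, and $\sum_j\mu_j^{1/4}\le CP$. Therefore

$$\sum_{j\ge1}\|\rho_j\|\,\{1+w(\mu_{j+1})\}\le C. \tag{12}$$

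For $j=0$, use (11) and $|1-\Psi_+(\xi)|\le CA/|\xi|$. Both $\hat\rho_0-1$ and its derivative have $L^2$ norm at most $CP^2$, so $\|\rho_0\|\le CP^2$. Hence $\rho=\sum_j\rho_j$ is a finite measure with transform $\Psi_+$.

The kernel $K$ is integrable. To see this, write

$$\hat K=\chi_0G_++(1-\chi_0)(-i\xi)^\nu-q(i\xi)(1-\chi_0)\Psi_+.$$

The first two terms and their derivatives are in $L^2$. The third is a polynomial times the compactly supported transform of an integrable function.

The identity $(-i\xi)^\nu-\hat K=q(i\xi)\hat\rho$ now yields

$$f^{(\nu)}(0)-\int_0^\infty Kf=\sum_{l=0}^\nu\psi_{\nu-l}\sum_{j\ge0}\int f^{(l)}\,d\rho_j.$$

This holds first for test functions, and then for $f\in\mathcal F(M)$ by dominated convergence.

For $j\ge1$, the function $x\mapsto\int f(x+t)\,d\rho_j(t)$ has spectrum in $[-8,8]$. Bernstein's inequality and (7) give $|\int f^{(l)}d\rho_j|\le C\|\rho_j\|w(\mu_{j+1})$, and these terms are summed by (12). Since $\hat\rho_0$ vanishes on $(-e,e)$, the Bohr–Favard inequality gives

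$$\Big|\int f^{(l)}d\rho_0\Big|\le CP^2M_ke^{l-k}\le CP^2(2/e)^k\le C.$$

Finally $|\psi_{\nu-l}|\le CA^\nu$, so the bias is $O(A^\nu)$. ∎

**PROOF OF THEOREM 2.** Write $P=P(n)$. By (3), $R^\circ(t)\,dt=\exp\{O(\delta(P(t)))\}\,da(t)$. In particular $\int_0^nR^\circ$ and $a(n)$ agree up to an absolute factor.

For $t\le n$, put $y=\pi a(t)/\lambda(n)$. Then $P(t)\ge\max(1,y)$, and $\delta$ decreases on $[1,\infty)$. Hence

$$\Big|\int_0^nR^\circ(t)\,dt-a(n)\Big|\le C\lambda(n)\int_0^P\delta(\max(1,y))\,dy\le Ca(n)\frac{(1+\log P)^2}P.$$

Combine this with (4) for $\nu=0$. By Theorem 1, $P$ and $\Pi$ agree up to an absolute factor. ∎

**PROOF OF COROLLARY 3.** In case (i), $\lambda(n)=(nM_m^2)^{1/(2m+1)}$ for large $n$, so $P(n)\to2m+1$.

In case (ii), fix $m$. For $t$ beyond some $t_m$, indices $k<m$ do not affect the infimum in (2). Thus $\lambda(t)\ge(t/n)^{1/(2m+1)}\lambda(n)$ for $t_m\le t\le n$, which gives $\liminf P(n)\ge2m+1$. As $m$ is arbitrary, $P(n)\to\infty$. Theorems 1 and 2 give the remaining claims. ∎

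### 6.3. *The regression results.*

Constants may now depend on the fixed model and on the auxiliary choices below, but not on $n$ or $u$. Put $N_k=M_k/k!$ and $\|f\|_M=\sup_{k,y}\|D^kf(y)\|/M_k$. Log-convexity gives $N_jN_{k-j}\le N_0N_k$. Together with the summability in Condition 2, it also gives $N_k^{1/k}\to\infty$. Thus $w$ is positive and continuous, and it decreases faster than any power.

A *cutoff* is a compactly supported smooth function $\chi$ with $0\le\chi\le1$ and $\|D^k\chi\|\le C2^{-k}M_k$. There is a cutoff equal to one near any given compact set and supported in any given neighborhood of it. Indeed, Theorem 1.4.2 of Hörmander (1983) gives such a function with $\|D^k\chi\|\le C_d^k/(b_1\cdots b_k)$, for any positive nonincreasing sequence $(b_j)$ with sufficiently small sum. Take $b_j=\min(\epsilon,2C_dM_{j-1}/M_j)$ with $\epsilon$ small.

**LEMMA 2.** (i) *For $0<\theta<1$ and every $N$, $w(t)\le Ct^{-N}w(\theta t)$ for $t\ge1$.*

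(ii) *For a cutoff $\chi$, the set $\{\chi f:f\in\mathcal F_d(M)\}$ is relatively compact in $H$.*

(iii) *Let $\Phi$ range over a bounded set of polynomial maps of degree at most two with $\|D\Phi\|\le\theta<1$ on $\operatorname{supp}\chi$. Then $v=\chi\cdot(u\circ\Phi)$ satisfies*

$$\|v\|_M+\|v\|_H\le C\|u\|_H.$$

*Along any weakly null sequence of functions $u$ in $H$, the left side tends to zero uniformly in $\Phi$.*

**PROOF.** (i) Let the index $k$ attain $w(\theta t)$. Then $w(t)\le\theta^kw(\theta t)$, and $k\to\infty$ as $t\to\infty$. Minimality gives $(\theta t)^k\le M_{2k}/M_k=e^{o(k^2)}$, so $k/\log t\to\infty$.

(ii) Leibniz's rule and $N_jN_{k-j}\le N_0N_k$ give

$$\|\chi f\|_M\le C\sup_k\sup_{\operatorname{supp}\chi}\|D^kf\|/M_k. \tag{13}$$

If $v$ is supported in $\operatorname{supp}\chi$, integration by parts in the direction of $\xi$ gives $|\hat v(\xi)|\le C\|v\|_Mw(|\xi|)$. Since $\int w^2/\tau<\infty$, we get $\|v\|_H\le C\|v\|_M$. Compactness follows from the Arzelà–Ascoli theorem and dominated convergence.

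(iii) Fix $\theta_1\in(\theta,1)$. We have $|\xi|^k\le\theta_1^{-k}M_k/w(\theta_1|\xi|)$. By Cauchy–Schwarz and (i),

$$\|D^ku\|\le C\theta_1^{-k}M_k\|u\|_H.$$

Let $\|D^2\Phi\|\le2\kappa$. For any $\epsilon>0$ we have $N_{k-j}\le C_\epsilon\epsilon^jN_k$. On $\operatorname{supp}\chi$, the chain rule gives

$$\begin{aligned}\|D^k(u\circ\Phi)\|&\le C\theta_1^{-k}k!\sum_{j\le k/2}\binom{k-j}j\theta^{k-2j}\kappa^jN_{k-j}\,\|u\|_H\\&\le C_\epsilon\Big(\frac{\theta+\epsilon\kappa/\theta}{\theta_1}\Big)^kM_k\|u\|_H.\end{aligned}$$

Choose $\epsilon$ so that the fraction is less than one, and apply (13). Along a weakly null sequence, each fixed derivative of $u$ tends to zero pointwise, and hence locally uniformly by equicontinuity. The geometric factor controls the remaining orders in (13). ∎

**LEMMA 3.** *Let $\bar Q_n(u)=n\int_\Omega u^2g+\|u\|_H^2$. With probability tending to one,*

$$|Q_n(u)-\bar Q_n(u)|\le n^{-1/12}\bar Q_n(u)\qquad\text{for all }u\in H.$$

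**PROOF.** For $y\in\Omega$ and $0<b\le1$, the set $y+b(\Omega-y)$ lies in $\Omega$. Taylor expansion to degree $d-1$ on this set, and equivalence of norms on polynomials, give

$$u(y)^2\le C\Big(b^{-d}\int_\Omega u^2+b^{2d}\|u\|_H^2\Big).$$

Taking $b^d=n^{-1/3}$ yields $u(y)^2\le Cn^{-2/3}\bar Q_n(u)$. In the Hilbert space $(H,\bar Q_n)$, the form $Q_n-\bar Q_n$ is therefore given by a centered sum of $n$ independent rank-one operators, each of norm at most $Cn^{-2/3}$. Its expected squared Hilbert–Schmidt norm is at most $Cn^{-1/3}$. Apply Markov's inequality. ∎

**PROOF OF THEOREM 4.** We work on the event of Lemma 3, and all $o(1)$ terms are uniform in $x$ and in the design on that event. Let $\ell(u)=\partial^\alpha u(x)$, and write $V_n=V_n(x,\alpha)$. Let $u_n$ represent $\ell$ in the inner product of $Q_n$, so that $\ell(u_n)=Q_n(u_n)=V_n$.

The normal equations give $\ell(\tilde f_n)=\sum_iu_n(X_i)Y_i$. Its variance is at most $\sigma^2V_n$. If $\chi$ is a cutoff equal to one near $\Omega$, its bias is $-\langle u_n,\chi f\rangle_H$.

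Let $H_0$ be the subspace of functions vanishing on $\Omega$. As $\Omega$ is the closure of its interior, $\ell$ vanishes on $H_0$, and so $u_n\perp H_0$ in $H$. For large $n$, the function $e_n=u_n/V_n^{1/2}$ thus belongs to

$$E_n=\Big\{e\in H:\ e\perp H_0,\ \|e\|_H\le1,\ \int_\Omega e^2g\le2/n\Big\}.$$

These sets depend on neither $x$ nor the design. Every sequence with its $n$th term in $E_n$ is weakly null, because a weak limit point both vanishes on $\Omega$ and is orthogonal to $H_0$. By Lemma 2(ii), the maximum squared bias is $o(V_n)$. The maximum risk is therefore at most $\sigma^2V_n(1+o(1))$.

For the lower bound fix $\theta\in(0,1)$, and set

$$v_n(y)=\chi(y)\,e_n(x+\theta(y-x)).$$

Then $\ell(v_n)=\theta^{|\alpha|}V_n^{1/2}$, and Lemma 2(iii) gives $\|v_n\|_M+\|v_n\|_H=o(1)$. By convexity, the contraction maps $\Omega$ into itself. Put

$$b(\theta)=\theta^{-d}\sup_{x,y\in\Omega}\frac{g(y)}{g(x+\theta(y-x))}.$$

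A change of variables and two applications of Lemma 3 give

$$\sum_iv_n(X_i)^2\le(1+o(1))\,\bar Q_n(v_n)\le b(\theta)+o(1).$$

By (6),

$$R_n(x,\alpha)\ge\frac{\sigma^2\theta^{2|\alpha|}V_n}{b(\theta)+o(1)}.$$

Let $n\to\infty$ and then $\theta\uparrow1$, so that $b(\theta)\to1$. This proves both risk statements.

The variance is at least $R_n(x,\alpha)$ minus the maximum squared bias, so it equals $\sigma^2V_n(1+o(1))$. The estimator is conditionally normal, and the coverage statement follows. ∎

**PROOF OF THEOREM 5.** Take $x=0$. In the interior case let $U=\mathbb R^d$ and $r_U=r$. In the boundary case let $r_U=\bar r$, and rotate so that $U=\{y_d\ge0\}$ contains $\Omega$. The inscribed ball is then tangent to $\partial U$ at zero. Define

$$J_U(N)=\sup_{u\ne0}\frac{u(0)^2}{N\int_Uu^2+\|u\|_H^2}.$$

Fourier transformation gives $J_{\mathbb R^d}(N)=(2\pi)^{-d}\int\tau/(1+N\tau)$.

For a half-line, Hilbert space duality identifies $J_U(N)$ with the Wiener filtering error for spectral density $\tau$ in white noise of intensity $1/N$. By the formula of Yovits and Jackson (1955), this error is $(2\pi N)^{-1}\int\log(1+N\tau)$. For a half-space, take Fourier transforms in the first $d-1$ variables. The quadratic form becomes a direct integral of half-line forms, and the squared norms of the evaluation functionals integrate. Hence

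$$J_U(N)=\frac1{(2\pi)^dN}\int\log(1+N\tau)=\frac1N\int_0^NJ_{\mathbb R^d}(t)\,dt. \tag{14}$$

Write $\lambda=\lambda(n)$, so that $nw(\lambda)^2=\lambda\to\infty$. For $|\xi|\le\lambda$ we have $n\tau(\xi)\ge\lambda$. For fixed $\theta<1$ and $|\xi|\ge\lambda/\theta$, Lemma 2(i) gives $n\tau(\xi)\le C\lambda|\xi|^{-d-2}$. It follows that $J_{\mathbb R^d}(cn)\sim r(n)/c$. Since $\int_0^\infty r=\infty$, (14) shows that in both cases

$$J_U(cn)\sim r_U(n)/c\qquad\text{for each fixed }c>0. \tag{15}$$

By Theorem 4 and Lemma 3, it remains to show that $\bar V_n=\sup_uu(0)^2/\bar Q_n(u)$ is asymptotic to $r_U(n)/g(0)$. Fix $\theta\in(0,1)$ and $\eta\in(0,g(0))$. Let $\chi$ be a cutoff with $\chi(0)=1$ and sufficiently small support.

For $u\in H$, put $v(y)=\chi(y)u(\theta y)$. Lemma 2(iii) and $\Omega\subset U$ give

$$\bar Q_n(v)\le\theta^{-d}(g(0)+\eta)\,n\int_Uu^2+C_1\|u\|_H^2.$$

Thus $\bar V_n\ge J_U(cn)/C_1$ with $c=\theta^{-d}(g(0)+\eta)/C_1$. By (15) the constant $C_1$ cancels, and

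$$\liminf\bar V_n/r_U(n)\ge\theta^d/(g(0)+\eta).$$

Conversely, write $y=(y',y_d)$ and let

$$\Phi(y)=(\theta y',\ \theta y_d+\kappa\theta^2|y'|^2).$$

Here $\kappa=0$ in the interior case, and $1/\kappa$ is the radius of the inscribed ball otherwise. This map is injective, has Jacobian $\theta^d$, and sends $U\cap\operatorname{supp}\chi$ into $\Omega$. For $v=\chi\cdot(u\circ\Phi)$ we have

$$\theta^d(g(0)-\eta)\int_Uv^2\le\int_\Omega u^2g,\qquad\|v\|_H^2\le C_2\|u\|_H^2.$$

Thus $\bar V_n\le C_2J_U(cn)$ with $c=C_2\theta^d(g(0)-\eta)$. Apply (15), and let $\theta\uparrow1$ and $\eta\downarrow0$. ∎

### 6.4. *Local polynomials.*

**PROOF OF THEOREM 6.** Define

$$\Lambda_N=\sup\Big\{q^{(\nu)}(0)^2:\ \deg q<m,\ \int_0^\infty\frac{q^2}{1+t^N}\,dt\le1\Big\}.$$

The Appendix shows that, for $N=2m$ and $N=2m+2$,

$$\Lambda_N=c_\nu(2m/\pi)^{4\nu+2}\{1+O(1/m)\}. \tag{16}$$

For $W=(1+t^{2m+2})^{-1}$ we have $\int K_W^2/W=\Lambda_{2m+2}$ and $\int t^{2m}W\le2$. Cauchy–Schwarz gives $\Gamma(K_W)\le2^s\Lambda_{2m+2}$.

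Now let $K$ be any admissible kernel, and let $q$ attain $\Lambda_{2m}$. Both $q(t)$ and $t^{m-1}q(1/t)$ have squared $L^2(0,1)$ norm at most 2. By their Legendre expansions, both are bounded by $\sqrt2\,m$ on $[0,1]$. Splitting $q$ into $q/(1+t^{2m})$ and $qt^{2m}/(1+t^{2m})$, we obtain

$$\Lambda_{2m}^{1/2}=\Big|\int Kq\Big|\le\|K\|_2+\sqrt2\,m\int|K|t^m.$$

Replacing $K$ by $b^{-\nu-1}K(\cdot/b)$ preserves admissibility and $\Gamma$. We may therefore assume $\int|K|t^m=m^{-2}\|K\|_2$, and then

$$\Gamma(K)\ge m^{-4s}(1+\sqrt2/m)^{-2}\Lambda_{2m}.$$

Hence $\inf\Gamma$ and $\Gamma(K_W)$ both equal $c_\nu(2m/\pi)^{4\nu+2}\{1+O(\log m/m)\}$.

From here on, let $K$ be the equivalent kernel of the triangular weight. It is a polynomial of degree $m$ on $[0,1]$ with $K(1)=0$. Formula (13) of CFM and the two displays following it give

$$(t^{\nu+1}K)'=\frac{(-1)^\nu(m+\nu+1)!}{\nu!\,(m-\nu-1)!}\,t^\nu L_m(1-2t),$$

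$$\int K^2=c_\nu m^{4\nu+2}\{1+O(1/m)\},\qquad \beta:=\Big|\int Kt^m\Big|=\frac{(m+\nu+1)!\,m!^2}{\nu!\,(2m+1)!\,(m-\nu)!},$$

where $L_m$ is the Legendre polynomial with $L_m(1)=1$. In particular $|K'(1)|\ge1$. The Markov and Nikolskii inequalities, applied to the polynomial $t^mK$, give

$$cm^{-4}\le\int|K|t^m\le\|K\|_2.$$

So $\Gamma(K)=c_\nu m^{4\nu+2}\{1+O(\log m/m)\}$, which proves (i).

For (ii), the bias at unit bandwidth is $\int_0^1Ef^{(m)}$, where

$$E(t)=\int_t^1K(y)\frac{(y-t)^{m-1}}{(m-1)!}\,dy.$$

The derivatives of $E$ of orders $0,\dots,m-1$ all vanish at 1, and all but one vanish at 0. If $E$ had a zero in $(0,1)$, Rolle's theorem would give $m$ zeros of $K$ there. This is impossible because $K(1)=0$. The maximum bias is therefore $M_m\beta/m!$. It is attained by a periodic function with $f^{(m)}=M_m$ on $[0,1]$.

Optimizing the bandwidth gives the maximum risk

$$s^{-s}(1-s)^{s-1}\Big(\frac{M_m\beta}{m!}\Big)^{2s}\Big(\frac1n\int K^2\Big)^{1-s}=\frac{c_\nu}n\Big(\frac{em\lambda(n)}4\Big)^{2\nu+1}\Big\{1+O\Big(\frac{\log m}m\Big)\Big\},$$

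by Stirling's formula and $\beta=4^{-m}m^{O(1)}$. Compare this with (4), where $a(n)=(2m+1)\lambda(n)/\pi$. ∎

## APPENDIX

**Calculation of $\Lambda_N$.** Let $N\ge2m$, $\vartheta=\pi/N$ and $s_j=\sin(j\vartheta)$. The moment matrix $\mathsf S$ of the weight $(1+t^N)^{-1}$ has entries $\vartheta/s_{i+j+1}$ for $0\le i,j<m$, and $\Lambda_N=\nu!^2(\mathsf S^{-1})_{\nu\nu}$. Cauchy's determinant formula, in trigonometric form, reads

$$\det\Big(\frac1{\sin(x_i+x_j)}\Big)=\frac{\prod_{i<j}\sin^2(x_i-x_j)}{\prod_{i,j}\sin(x_i+x_j)}.$$

Apply it with $x_j=(j+\frac12)\vartheta$, with and without the index $\nu$. This gives

$$(\mathsf S^{-1})_{\nu\nu}=\frac{s_{2\nu+1}}\vartheta\prod_{j\ne\nu}\frac{s_{\nu+j+1}^2}{s_{\nu-j}^2}=\frac1{\vartheta\,s_{2\nu+1}}\cdot\frac{\prod_{j=m-\nu}^{m+\nu}s_j^2}{\prod_{j=1}^\nu s_j^4}.$$

For $N=2m$ or $2m+2$, the factors in the last numerator are $1+O(m^{-2})$. Also $s_j=j\vartheta\{1+O(m^{-2})\}$ for fixed $j$. This yields (16).
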